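# Worst-Case Complexity of the Trade-off Curve of Symmetric Matrix Scalings

Claude

*Autonomous unpublished manuscript*

**Summary.** The trade-off between the largest and the smallest non-zero entry in the scalings $XAX^{-1}$ of a nonnegative $n\times n$ matrix $A$, with $X$ positive diagonal, is described by a concave piecewise linear function $\varphi$. For $n\ge4$ we characterize, up to additive constants, the functions $\varphi$ of positive matrices. The largest possible number of pieces is the number $F(n)\sim 3n^2/\pi^2$ of Farey fractions of order $n$. Matrices with at most two non-zero entries in each row and column can still have $cn^2$ pieces, for an absolute constant $c>0$. The algorithm of v. Golitschek and Schneider for maximizing $\varphi$ takes exactly $F(n)$ iterations in the worst case if $n\geq 4$, but at most $22m+3$ if $A$ has $m\ge2$ non-zero entries.

*Subject Classifications:* AMS: 65F35, 90C31, 90C35.

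## 1. Introduction

Diagonal similarities that minimize the ratio of the largest to the smallest non-zero entry of a matrix have been studied both structurally and algorithmically. Rothblum and Schneider [11] expressed the optimal ratio in terms of cycles. Later v. Golitschek and Schneider [4] and Orlin and Rothblum [9] reduced its computation to network problems with a parameter. The central object of [4] is a concave function $\varphi$, whose graph is, in suitable coordinates, the trade-off curve between the largest and the smallest entry. It is shown there that $\varphi$ has finitely many linear pieces and that a certain algorithm finds its maximum in finitely many iterations. We ask how large these two numbers can be, and whether sparsity reduces them.

Sections 2 and 3 contain notation and a reduction to coloured digraphs. In Sect. 4 we show that, for positive matrices of order $n\ge4$, the obvious restrictions on the slopes of $\varphi$ are the only restrictions on its shape. This gives the exact maximal number of pieces.

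Our main result is in Sect. 5: sparsity does not reduce the order of magnitude of this number. Two non-zero entries per row and column suffice for $cn^2$ pieces. The function $\varphi$ is a parametric minimum cycle mean with arc slopes $\pm1$. For integer slopes bounded by $W$, Nishida [8] recently gave the upper bound $(n^2+2n)W$ on the number of pieces. We know of no earlier superlinear lower bound for bounded slopes and bounded degrees. Superpolynomial lower bounds for parametric shortest paths are due to Carstensen [1], see also [7, 3], but they require large slopes. We borrow from them the idea of subdividing all pieces simultaneously. The new ingredient is a pool of subgraphs which a long cycle visits in an order depending on the parameter.

In Sect. 6 we find the exact worst case of the algorithm of [4] for $n\ge 4$. No deterministic method which sees only values and slopes of $\varphi$ improves on it by more than two evaluations. Here sparsity does help: adapting an argument of Radzik [10], we show that the worst case is of order $m$ for matrices with $m$ non-zero entries.

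## 2. Notations

Throughout, $A\ne0$ is a nonnegative $n\times n$ matrix with $m$ non-zero entries, and $a_{ij}:=\log A_{ij}$ for $A_{ij}>0$.

A *coloured digraph* $H$ is a finite directed multigraph, containing a cycle, whose arcs are red or blue and carry real weights. Cycles are directed and have no repeated vertices. A walk $\beta$ with $p$ red and $q$ blue arcs has *type* $(p,q)$. Its weight $w(\beta)$ is the sum of its arc weights, and its *cost* at $z\in\mathbb R^2$ is $pz_1+qz_2+w(\beta)$. We put

$$\mu_H(z):=\min_\beta\frac{pz_1+qz_2+w(\beta)}{p+q},\qquad \psi_H(s):=\mu_H(-s,s),$$

where $\beta$ ranges over the cycles or, equivalently, over the closed walks. Thus $\psi_H$ is the minimum of the *lines*

$$\lambda_\beta(s):=\frac{w(\beta)+(q-p)s}{p+q}\tag{2.1}$$

of the cycles. A *piece* of $\psi_H$ is a maximal interval on which it is linear. Since $\mu_H(-s-t,\,s-t)=\psi_H(s)-t$, the set

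$$\Gamma_H:=\{z:\mu_H(z)=0\}$$

is the image of the graph of $\psi_H$ under a linear bijection. Its corners correspond to the breakpoints of $\psi_H$.

The coloured digraph $G_A$ has $n$ vertices. For each $A_{ij}>0$ it has a red arc $(i,j)$ of weight $a_{ij}$ and a blue arc $(j,i)$ of weight $-a_{ij}$. The function

$$\varphi=\varphi_A:=\psi_{G_A}$$

is that of [4, (4.6)]. By [4, Lemma 3 and Theorem 3], $-\varphi(s)$ is the least $\rho$ for which some scaling $XAX^{-1}$ has all its non-zero entries in $[e^{s-\rho},e^{s+\rho}]$. In particular $\varphi\le0$. The maximum $\varphi^*$ of $\varphi$ is attained, and the optimal ratio is $e^{-2\varphi^*}$.

Finally, let

$$\Sigma_n:=\Big\{\frac{q-p}{p+q}:\ p,q\in\mathbb Z_{\ge0},\ 1\le p+q\le n\Big\},\qquad F(n):=|\Sigma_n|.$$

The map $x\mapsto 2x-1$ takes the Farey fractions of order $n$ in $[0,1]$ onto $\Sigma_n$. Hence $F(n)=3n^2/\pi^2+O(n\log n)$, see [5, Chap. 18]. An integer vector is *primitive* if its coordinates are coprime.

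## 3. Fundamental Results

We shall study two problems.

**Problem 1.** Which functions occur as $\varphi_A$, and how many pieces can they have when $n$ and $m$ are given?

**Problem 2.** How many evaluations of $\varphi_A$ are needed to find its maximum?

Counting slopes gives an upper bound for Problem 1.

**Lemma 1.** *Let $m\ge2$ and $\nu:=\min\{m,n\}$. Every cycle of $G_A$ has at most $\nu$ arcs. Hence the slopes of $\varphi$ lie in $\Sigma_\nu$, and $\varphi$ has at most $F(\nu)$ pieces.*

*Proof.* A cycle has at most $n$ arcs. Either it consists of the two arcs belonging to one entry, or its arcs belong to distinct entries. So it has at most $m$ arcs. The rest follows from (2.1) and concavity. $\square$

In $G_A$ each arc is accompanied by its reverse. The next lemma allows us to ignore the reversed arcs. The *position* of an arc $(i,j)$ is $(i,j)$ if it is red and $(j,i)$ if it is blue. We call $H$ *admissible* if distinct arcs have distinct positions.

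**Lemma 2.** *Let $H$ be admissible, with $n$ vertices and weights in $[-\omega,\omega]$. Let $b>0$ and $K>2n(\omega+b)$. Define $A$ by*

$$a_{ij}:=w-K\ \text{ for each red arc }(i,j),\qquad a_{ji}:=K-w\ \text{ for each blue arc }(i,j),$$

*where $w$ is the weight of the arc. Let the remaining entries of $A$ be all $0$ or all $1$. Then $\varphi_A=\psi_H-K$ on $[-b,b]$.*

*Proof.* Add $K$ to every weight of $G_A$, and consider the costs at $(-s,s)$, where $|s|\le b$. The resulting digraph contains $H$ with its original weights, and these arcs have costs of modulus at most $\omega+b$. Every other arc costs at least $K-\omega-b$. A cycle which uses such an arc has mean cost at least $K/n-\omega-b>\omega+b$. So the minimum is attained in $H$. $\square$

## 4. The Inverse Problem for Positive Matrices

We first show that $n$ vertices are enough to prescribe the best cycle in every available direction $(p,q)$.

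**Lemma 3.** *Let $n\ge4$, and let $h$ be convex and positively homogeneous on $\mathbb R_{\ge0}^2$. There is an admissible $H$ on $n$ vertices with the following properties.*

(a) *Every cycle of type $(p,q)$ has weight at least $h(p,q)$.*

(b) *Every element of $\Sigma_n$ is the slope of the line of a cycle for which equality holds in* (a).

*Proof.* Adding a constant to all red weights corresponds to adding a multiple of $p$ to $h$. So we may assume that $h(1,0)=0$. Put $\theta_j:=h(j,n-j)$, so that $\theta_n=0$. On the vertices $0,1,\dots,n$ take

- the blue arcs $(j-1,j)$, $1\le j\le n$, of weight $\theta_{j-1}-\theta_j$;
- the red arcs $(i,j)$, $0\le i<j\le n$, of weight $h(i+1,n-j)-\theta_j$, except $(1,n)$ and $(0,n-1)$.

Then identify $n$ with $0$. The two omitted arcs are the only red arcs that would reverse a blue arc, so $H$ is admissible. Its cycles are the paths from $0$ to $n$ before the identification.

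(a) We show by induction that a path from $0$ to $j$ of type $(p,q)$ and weight $w$ satisfies

$$w+\theta_j\ge h(p,\,q+n-j).\tag{4.1}$$

For $j=n$ this is (a). Equality holds for the empty path, and appending a blue arc changes neither side. Now append a red arc $(i,j)$ to a path which ends at $i$ and has type $(p,q)$. Then $p\le i$. It suffices to prove that

$$h(x)+h(y)\ge h(x')+h(y'),\tag{4.2}$$

where

$$x=(p,\,q+n-i),\quad y=(i+1,\,n-j),\quad x'=(i,\,n-i),\quad y'=(p+1,\,q+n-j).$$

We have $x+y=x'+y'$. Both $x'$ and $y'$ lie in the rectangle with upper left corner $x$ and lower right corner $y$, and hence in the cone spanned by $x$ and $y$. If $x$ and $y$ are parallel, then (4.2) is an equality. Otherwise $x'=\xi x+\eta y$ and $y'=(1-\xi)x+(1-\eta)y$ with $\xi,\eta\in[0,1]$, and (4.2) follows from the sublinearity of $h$.

(b) The red arcs $(i,i+1)$ have weight $0$. Let $p\ge1$ and $p+q\le n$. Follow these arcs from $0$ to $p-1$, take the red arc $(p-1,n-q)$, and continue along blue arcs. This cycle has type $(p,q)$ and weight $h(p,q)$. It exists unless $(p,q)$ is $(2,0)$ or $(1,1)$, and those two slopes are supplied by the types $(1,0)$ and $(2,2)$. The all-blue cycle has weight $h(0,n)$ and supplies the slope $1$. $\square$

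**Theorem 1.** *Let $n\ge4$ and $\psi:\mathbb R\to\mathbb R$. The following statements are equivalent.*

(1) *$\psi-\varphi_A$ is constant for some positive $n\times n$ matrix $A$.*

(2) *$\psi$ is concave and piecewise linear, its slopes lie in $\Sigma_n$, its first slope is $1$ and its last slope is $-1$.*

(3) *For every sufficiently large $K$ there is a positive $n\times n$ matrix $A$ with $\varphi_A=\psi-K$.*

*Proof.* (1)$\Rightarrow$(2): Use Lemma 1. The loops at the first vertex give $\varphi_A(s)\le-|s-a_{11}|$, which forces the first and last slopes.

(2)$\Rightarrow$(3): For $p,q\ge0$ put

$$h(p,q):=\max_s\{(p+q)\psi(s)-(q-p)s\}.$$

Because $|q-p|\le p+q$, the maximum is attained at a breakpoint of $\psi$. So $h$ is finite, convex and positively homogeneous. For $(p,q)\ne(0,0)$, the line $(h(p,q)+(q-p)s)/(p+q)$ lies above $\psi$. It agrees with $\psi$ on the piece of the same slope, if there is one. Hence the digraph of Lemma 3 satisfies $\psi_H=\psi$.

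Choose $b$ so that all breakpoints lie in $(-b,b)$, and apply Lemma 2 with the remaining entries equal to $1$. Then $\varphi_A=\psi-K$ on $[-b,b]$. Since $\varphi_A$ is concave with slopes in $[-1,1]$, its slope is $1$ to the left of this interval and $-1$ to the right. So the identity holds everywhere.

(3)$\Rightarrow$(1) is clear. $\square$

**Corollary 1.** *For $n\ge4$, the largest number of pieces of $\varphi_A$ over all nonnegative $n\times n$ matrices $A\neq0$ is exactly $F(n)$.*

*Remark 1.* Suppose that $\psi$ satisfies (2) and that $\psi(s)=-|s|$ for $|s|\ge1$. Then the weights of $H$ are bounded in terms of $n$, and we may take $b=2$. So a single $K=K(n)$ serves in (3) for all such $\psi$.

*Example.* Let $n=4$ and

$$\psi(s)=\min\Big\{-|s|,\ -2-\frac{|s|}2,\ -\frac{7+|s|}3,\ -\frac52\Big\}.$$

The construction gives

$$(a_{ij})=\begin{pmatrix}-K&-K&3-K&K+8\\K-8&0&-K&1-K\\-K&K-2&0&-K\\-K&0&K+2&0\end{pmatrix}.$$

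For $K>104$ we have $\varphi_A=\psi-K$. This function has $F(4)=7$ pieces, with breakpoints $\pm\frac12,\pm2,\pm4$.

## 5. Sparse Matrices

Lemma 3 spends a separate arc on almost every piece. With $O(n)$ arcs this is no longer possible, but the order of magnitude survives.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n$ there is a nonnegative $n\times n$ matrix $A$, with at most two non-zero entries in each row and in each column, for which $\varphi_A$ has at least $cn^2$ pieces.*

We shall cut off the corner of a quadrant by many lines, cut off all the new corners in the same way, and then do so a third time. The following lemma describes one such operation.

Let $V=\{v_1,\dots,v_T\}$, $T\ge2$, be a set of primitive vectors $(p,q)$ with positive coordinates, ordered by increasing $q/p$. We call $v_i$ *odd* or *even* according to the parity of $i$. For $\varepsilon>0$ and $v=(p,q)$ put

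$$\ell_v(y):=py_1+qy_2-\varepsilon\sqrt{pq}.$$

**Lemma 4.** *Let $\delta>0$. For every sufficiently small $\varepsilon>0$ there is a $\delta'>0$ such that the parallelograms*

$$\Pi_i:=\{y:\ 0\le\ell_{v_i}(y)\le\delta',\ \ 0\le\ell_{v_{i+1}}(y)\le\delta'\},\qquad 1\le i<T,$$

*lie in $[0,\delta]^2$, and $\ell_v>\delta'$ on $\Pi_i$ for all $v\in V\setminus\{v_i,v_{i+1}\}$. In particular, the $\Pi_i$ are pairwise disjoint.*

*Proof.* Write $v_j=(p_j,q_j)$ and $\tau_j:=\sqrt{q_j/p_j}$. The common zero of $\ell_{v_i}$ and $\ell_{v_{i+1}}$ is

$$y^i=\frac{\varepsilon}{\tau_i+\tau_{i+1}}\,(\tau_i\tau_{i+1},\,1).$$

It lies in $(0,\delta)^2$ when $\varepsilon$ is small. For $j\ne i,i+1$ we have

$$\ell_{v_j}(y^i)=\varepsilon p_j\,\frac{(\tau_j-\tau_i)(\tau_j-\tau_{i+1})}{\tau_i+\tau_{i+1}}>0.$$

Now take $\delta'$ small. $\square$

The *chart* of $\Pi_i$ is the affine bijection $(\ell_v,\ell_{v'})$, where $v$ is the odd and $v'$ the even one of $v_i,v_{i+1}$. It maps $\Pi_i$ onto $[0,\delta']^2$.

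*Proof of Theorem 2.* Let $R$ be a large integer. We construct a digraph with $O(R^4)$ vertices and arcs whose zero set has at least $R^8/5$ corners. In this proof we colour vertices, and each arc takes the colour of its tail. So a closed walk costs $z_1$ for each red vertex and $z_2$ for each blue vertex that it passes, plus its weight.

*Step 1. The cells.* Let $V$ be the set of primitive vectors in $[R+1,2R]^2$, and $V'$ the set of primitive vectors in $[1,R^2]^2$. By Möbius inversion,

$$|V|\sim 6R^2/\pi^2,\qquad |V'|\sim 6R^4/\pi^2.$$

Apply Lemma 4 three times: to $V$ with $\delta=1$, to $V$ with $\delta=\delta_1$, and to $V'$ with $\delta=\delta_2$. Here $\varepsilon_k,\delta_k,\ell^k_v$ denote the $\varepsilon,\delta',\ell_v$ of the $k$-th application. In the third application we require in addition that

$$2R^2\varepsilon_3\le\delta_2.\tag{5.1}$$

Choose a parallelogram $\Pi^k$ from each application, and let $C_k$ be its chart. Write $y:=C_1(z)$ and $y':=C_2(y)$. The corresponding *cell* is

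$$\{z:\ z\in\Pi^1,\ y\in\Pi^2,\ y'\in\Pi^3\}.$$

By the inclusions in Lemma 4, the cell is the full preimage of $\Pi^3$ under $C_2\circ C_1$. So it is a parallelogram. Different choices give disjoint cells, and for large $R$ their number is

$$(|V|-1)^2(|V'|-1)\ge R^8/5.\tag{5.2}$$

*Step 2. The blocks.* For $1\le r\le4R$, the *block* $X_r$ consists of

- a path $e_1\to e_2\to\dots\to e_{2rR}$ of red vertices, with arcs of weight $0$;
- a path $f_{2rR}\to\dots\to f_2\to f_1$ of blue vertices, with arcs of weight $0$;
- a *chord* $e_{rp}\to f_{rq}$ of weight $-r\varepsilon_1\sqrt{pq}$ for each odd $(p,q)\in V$.

Its entry is $e_1$ and its exit is $f_1$. The block $Y_r$ is defined in the same way, with the even vectors of $V$. Each block is acyclic and has $O(R^2)$ vertices and arcs.

Blocks will be joined only by *links*, which are arcs from an exit to an entry. The passage through a block along the chord of $v$ costs $r\ell^1_v(z)$, counting both end vertices. So for $z\in\Pi^1$ the cheapest way through $X_r$ costs $ry_1$, and the cheapest way through $Y_r$ costs $ry_2$.

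For an integer vector $g\in[1,4R]^2$, let $W_g$ consist of $X_{g_1}$ followed by $Y_{g_2}$, with a link of weight $0$ between them. For $z\in\Pi^1$,

$$\text{the cheapest way through }W_g\text{ costs }g_1y_1+g_2y_2.\tag{5.3}$$

*Step 3. The digraph.* Enumerate the integer points of $[1,R]^2$ as $g(1),\dots,g(R^2)$. The *odd track* consists of

- two copies $P_t$ and $Q_t$ of $W_{g(t)}$, for $1\le t\le R^2$;
- one copy $M_b$ of $W_{2b}$ for each integer point $b\in[1,2R]^2$;
- links $P_t\to M_b$ and $M_b\to Q_t$, both of weight $-\varepsilon_2\sqrt{pq}$, whenever $g(t)+b=(p,q)$ is an odd vector of $V$;
- links $Q_t\to P_{t+1}$ of weight $0$, for $t<R^2$.

The *even track* is a disjoint digraph defined in the same way, with the even vectors of $V$. The $M_b$ form the pool mentioned in the introduction, which is shared by all values of $t$.

For each $(p,q)\in V'$ add a *cross link* of weight $-2\varepsilon_3\sqrt{pq}$, from $Q_p$ in the odd track to $P_{R^2+1-q}$ in the even track. Add one *return link* of weight $0$, from $Q_{R^2}$ in the even track to $P_1$ in the odd track.

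The resulting digraph $H$ has $O(R^2)$ blocks and $O(R^4)$ links. Hence it has $O(R^4)$ vertices and arcs.

*Step 4. Each cell contains a corner of $\Gamma_H$.* Fix a cell and a point $z$ in it. Let $v$ and $v'$ be the odd and the even vector defining $\Pi^2$.

Every cycle of $H$ consists of *rounds* $P_t\to M_b\to Q_{t'}$, each within one track, joined by links. By (5.3), the least cost of such a round is

$$\ell^2_{g(t)+b}(y)+\ell^2_{g(t')+b}(y).\tag{5.4}$$

Both terms are nonnegative, since $y\in\Pi^2$.

Call the round *regular* if both subscripts in (5.4) equal $v$ in the odd track, or both equal $v'$ in the even track. By Lemma 4, a round that is not regular costs more than $\delta_2$. A regular round has $g(t)=g(t')$, hence $t=t'$, and its least cost is $2y_1'$ in the odd track and $2y_2'$ in the even track. Each track has a regular round for every $t$, because $v-g(t)$ and $v'-g(t)$ lie in $[1,2R]^2$.

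A cycle uses the return link at most once, and it uses as many cross links as return links. There are three cases.

1. It uses no cross link. Then its cost is nonnegative.
2. It uses a cross link and a round that is not regular. Then its cost is positive, by (5.1).
3. It uses the cross link of $(p,q)\in V'$, and all its rounds are regular. Then it makes the rounds $t=1,\dots,p$ in the odd track and the last $q$ rounds in the even track. Its cost is at least
$$2py_1'+2qy_2'-2\varepsilon_3\sqrt{pq}=2\ell^3_{(p,q)}(y').$$
This is nonnegative, since $y'\in\Pi^3$.

For every $(p,q)\in V'$, the bound in the third case is attained by a closed walk. Therefore $\mu_H(z)=0$ on the two adjacent sides of the cell on which one of the functions defining $\Pi^3$ vanishes. Their common endpoint is a corner of $\Gamma_H$. By (5.2), $\psi_H$ has at least $R^8/5$ breakpoints.

*Step 5. Reduction of the degrees.* Let $\Delta$ be the largest in-degree or out-degree in $H$, and put $d:=1+\lceil\log_2\Delta\rceil$. Then $d=O(\log R)$, so $2d\le R$ for large $R$. Call the chords and links *long arcs*. Each long arc joins vertices of different colours. We modify $H$ in two ways, giving all new arcs weight $0$.

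First, delete $e_1,\dots,e_{2d}$ and $f_1,\dots,f_{2d}$ from each block, and attach the links to $e_{2d+1}$ and $f_{2d+1}$ instead. No chord meets a deleted vertex, since $rp,rq>R$.

Second, suppose that $k\ge1$ long arcs leave a vertex $x$. Take a tree directed away from its root, with out-degrees at most $2$, with $k$ leaves, and with exactly $d$ vertices on each path from the root to a leaf. Such a tree exists with $O(k+d)$ vertices. Give its vertices the colour of $x$, add an arc from $x$ to its root, and move the tails of the $k$ long arcs to distinct leaves. Treat the long arcs entering each vertex symmetrically.

The closed walks of the new digraph $H'$ correspond bijectively to those of $H$, with the same weights. Each visit to a block loses $2d$ vertices of each colour. It also involves one chord and one outgoing link, each of which gains $d$ vertices of each colour. So the types are preserved, and $\psi_{H'}=\psi_H$. There are $O(R)$ trees per block, hence $O(R^3)$ trees in all, and $H'$ has $O(R^4)$ vertices.

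The digraph $H'$ has no parallel arcs and no cycles of length at most $2$, so it is admissible. All in-degrees and out-degrees are at most $2$. A vertex that meets arcs of both colours is the head of a long arc, and it meets only two arcs.

Apply Lemma 2 to $H'$, on an interval containing all breakpoints in its interior, with the remaining entries equal to $0$. The non-zero entries of row $i$ correspond to the red arcs leaving $i$ and the blue arcs entering $i$. Those of column $i$ correspond to the other arcs at $i$. So each row and each column has at most two non-zero entries.

The matrix has order at most $CR^4$, where $C$ is an absolute constant. For large $n$, take the largest $R$ with $CR^4\le n$ and add zero rows and columns, which do not change $\varphi$. The finitely many remaining $n$ are covered by decreasing $c$. $\square$

**Corollary 2.** *Let $m,n\ge2$. The largest number of pieces of $\varphi_A$, over $n\times n$ matrices with at most $m$ non-zero entries, is $\Theta(\min\{m,n\}^2)$.*

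*Proof.* The upper bound follows from Lemma 1. For the lower bound, apply Theorem 2 with order $\lfloor\min\{m,n\}/2\rfloor$ and add zero rows and columns. $\square$

*Remark 2.* 1. The number two in Theorem 2 cannot be lowered. Suppose that each row has at most one non-zero entry. If a blue arc of a cycle of $G_A$ is followed by a red one, then both belong to the same entry, and they form the whole cycle. So all slopes of $\varphi$ lie in $\{-1,0,1\}$.

2. The digraph $H'$ shows that the bound $O(n^2W)$ of [8] is attained for $W=1$ by digraphs with in-degrees and out-degrees at most $2$. The weights can be made integral, since a small perturbation to rational weights destroys no piece, and we may then clear denominators.

## 6. The Number of Iterations

We turn to Problem 2. The following is the part of [4, Algorithm 3] that locates a maximal point of $\varphi$, in our notation. It intersects supporting lines, as does the method of Eisner and Severance [2]. Each iteration requires one minimum cycle mean computation, for instance by Karp's algorithm [6]. Arithmetic is assumed to be exact.

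*Algorithm 1*

*Step 0.* Put $L:=-\infty$ and $U:=+\infty$, and let $\lambda_L$ and $\lambda_U$ be the zero function. Choose $s\in\mathbb R$.

*Step 1.* Find a cycle $\beta$ of $G_A$ with $\lambda_\beta(s)=\varphi(s)$. An arc of $\beta$ may have a parallel arc of the other colour with the same cost at $(-s,s)$. Resolving all such ties in favour of red gives a cycle with line $\lambda^+$ and slope $\sigma^+$. Resolving them in favour of blue gives $\lambda^-$ and $\sigma^-\ge\sigma^+$.

a) If $\sigma^+\le0\le\sigma^-$, stop.

b) If $\sigma^+>0$, put $L:=s$ and $\lambda_L:=\lambda^+$. If $\sigma^-<0$, put $U:=s$ and $\lambda_U:=\lambda^-$.

c) Let $s$ be the solution of $\lambda_L(s)=\lambda_U(s)$. If $s\in\{L,U\}$, stop. Otherwise repeat Step 1.

An *iteration* is one execution of Step 1. We call an iteration other than the last a *left* or a *right* iteration, according as it changes $L$ or $U$. The two kinds are symmetric.

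**Lemma 5.** *Let $L_1,\dots,L_k$ be the points of the successive left iterations. Let $\lambda_i$ be the line stored at $L_i$, and $\sigma_i$ its slope. Then, for $1\le i<k$,*

$$L_i<L_{i+1},\qquad \lambda_i(L_{i+1})\ge\varphi^*,\qquad \sigma_i>\sigma_{i+1}>0.$$

*Proof.* When $L_{i+1}$ is chosen we have $\lambda_L=\lambda_i$. The function $\lambda_L-\lambda_U$ is strictly increasing, and it is nonpositive at $L_i$. Hence $L_{i+1}\ge L_i$, and equality would have stopped the algorithm. The point $L_{i+1}$ maximizes $\min\{\lambda_L,\lambda_U\}$, which lies above $\varphi$. This gives the second inequality.

The difference $\lambda_{i+1}-\lambda_i$ is nonnegative at $L_i$ and nonpositive at $L_{i+1}$. So either $\sigma_{i+1}<\sigma_i$ or $\lambda_{i+1}=\lambda_i$. In the latter case c) returns $L_{i+1}$ again, and the iteration is the last one. $\square$

**Theorem 3.** *Let $n\ge4$.*

(a) *Algorithm 1 takes at most $F(n)$ iterations. For every starting value there is a positive $n\times n$ matrix on which it takes exactly $F(n)$, however the cycles are chosen.*

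(b) *Consider a deterministic method that knows $n$ and has access to $A$ only through evaluations of $\varphi$ and its one-sided derivatives. If it finds $\varphi^*$ for every positive $n\times n$ matrix, then it makes at least $F(n)-2$ evaluations on one of them.*

*Proof.* Put $N:=F(n)$. By Lemma 5, the iterations other than the last store lines with distinct non-zero slopes in $\Sigma_n$. This gives the upper bound in (a).

List $\Sigma_n$ as $\kappa_1=1,\ \kappa_2=-1,\ \kappa_3,\dots,\kappa_N=0$, in order of non-increasing modulus. Put $\psi_2(s):=-|s|$. Suppose that $2\le k<N$ and that $\psi_k$ is concave with slopes $\kappa_1,\dots,\kappa_k$. It has a unique maximal point $s_k$, and $\kappa_{k+1}$ lies strictly between its two slopes there. For small $\eta>0$ put

$$\psi_{k+1}(s):=\min\{\psi_k(s),\ \psi_k(s_k)-\eta+\kappa_{k+1}(s-s_k)\}.$$

This inserts one piece, with $s_k$ in its interior, and lowers the maximum. If $k+1<N$, then $s_{k+1}$ is an endpoint of the new piece. By taking $\eta$ small, we can keep the closed new piece inside $(-1,1)$, away from the other breakpoints, and away from any given finite set not containing $s_k$.

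By Theorem 1 and Remark 1 there is a $K=K(n)>1$ such that each function $\psi_k-K$ obtained in this way belongs to a positive $n\times n$ matrix.

(a) Let each new piece avoid the earlier points $s_j$, and take $\varphi=\psi_N-K$. Multiplying $A$ by a constant translates $\varphi$, so we may assume that the starting value is $-2$. In the interior of a piece, $\lambda^+$ and $\lambda^-$ must both be the line of that piece. Hence the algorithm evaluates $\varphi$ at

$$-2,\ K,\ s_2,\ s_3,\ \dots,\ s_{N-1}$$

and finds the slopes $\kappa_1,\dots,\kappa_N$ in turn. It stops only at the last of these points.

(b) Answer the evaluations according to $\psi_k-K$, beginning with $k=2$. Whenever the method asks for $s_k$ with $k<N$, first pass to a $\psi_{k+1}$ whose new piece avoids all earlier evaluation points. The earlier answers remain correct, and the new maximal point has not yet been evaluated. After fewer than $N-2$ evaluations we still have $k<N$. Then both $\psi_k-K$ and a suitable $\psi_{k+1}-K$ agree with all the answers, and their maxima differ. $\square$

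By Theorem 2, a sparse matrix can have about $m^2$ pieces. Our last theorem shows that Algorithm 1 visits only a few of them. Inequality (6.1) and the plan of the proof come from Radzik's analysis [10] of Newton's method for the maximum mean cut problem.

**Theorem 4.** *If $A$ has $m\ge2$ non-zero entries, then Algorithm 1 takes at most $22m+3$ iterations.*

*Proof.* By symmetry it suffices to show that $k\le11m+1$ in Lemma 5. We may assume that $k\ge2$. Let $s^*$ be the smallest maximal point of $\varphi$. Since $\sigma_i>0$, we have $L_i\le s^*$ for all $i$, and hence $L_i<s^*$ for $i<k$. Put

$$g_i:=\varphi^*-\varphi(L_i),\qquad u_i:=\lambda_i(s^*)-\varphi^*,\qquad \vartheta_i:=1-\sigma_{i+1}/\sigma_i\in(0,1).$$

Thus $g_i>0$ for $i<k$.

Lemma 5 gives $g_i\le\sigma_i(L_{i+1}-L_i)$. From $\lambda_{i+1}(L_i)\ge\varphi(L_i)$ we obtain $g_i-g_{i+1}\ge\sigma_{i+1}(L_{i+1}-L_i)$. Therefore

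$$g_{i+1}\le\vartheta_i\,g_i.\tag{6.1}$$

By Lemma 1, every $\sigma_i$ and every slope of $\varphi$ to the left of $s^*$ lies in $[1/m,1]$. Consequently

$$\sum_{i<k}\vartheta_i\le\log(\sigma_1/\sigma_k)\le\log m,\qquad u_i\le s^*-L_i\le m\,g_i.\tag{6.2}$$

Using $\lambda_i(L_{i+1})\ge\varphi^*$ and $\lambda_{i+1}(s^*)\ge\varphi^*$, we also find

$$u_i\ge\sigma_i(s^*-L_{i+1})\ge\sigma_{i+1}(s^*-L_{i+1})\ge g_{i+1}.\tag{6.3}$$

By [4, Corollary 1] there are numbers $x_1,\dots,x_n$ such that each arc $e=(\iota,\iota')$ of $G_A$, with cost $d_e$ at $(-s^*,s^*)$, satisfies

$$\rho(e):=x_\iota+d_e-x_{\iota'}-\varphi^*\ge0.$$

The number $u_i$ is the mean of $\rho$ over the cycle that gave $\lambda_i$. Let $\rho_i$ be the maximum of $\rho$ over that cycle. Then $u_i\le\rho_i\le mu_i$, and the $\rho_i$ take at most $2m$ different values. For $i+1<j\le k$, the inequalities (6.1)–(6.3) give $\rho_i>0$ and

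$$\rho_j\le m^2g_j\le m^2\,\vartheta_{i+1}\cdots\vartheta_{j-1}\,g_{i+1}\le m^2\,\vartheta_{i+1}\cdots\vartheta_{j-1}\,\rho_i.$$

Call an index $i<k$ *small* if $\vartheta_i<m^{-1/2}$. If four small indices lie strictly between $i$ and $j$, then $\rho_j<\rho_i$. Taking every fifth small index, we see that there are at most $10m$ small indices. By (6.2) there are at most $\sqrt m\log m\le m$ others. Hence $k-1\le11m$. $\square$

**Corollary 3.** *Let $16\le m\le n^2$. Over $n\times n$ matrices with at most $m$ non-zero entries, the worst-case number of iterations of Algorithm 1 lies between $F(\lfloor\sqrt m\rfloor)\sim3m/\pi^2$ and $22m+3$.*

*Proof.* Use Theorem 4, and Theorem 3(a) for order $\lfloor\sqrt m\rfloor$ with zero rows and columns added. For a matrix with a single non-zero entry, the upper bound follows directly from Lemma 5. $\square$

*Remark 3.* By (6.1), the product $\sigma_ig_i$ falls by a factor of at least $4$ in each left iteration. Long runs therefore depend on very small differences in the data. Also, Theorem 3(b) does not restrict methods that inspect the entries of $A$, such as those of [8, 9].

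## References

1. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan 1983
2. Eisner, M.J., Severance, D.G.: Mathematical techniques for efficient record segmentation in large shared databases. J. Assoc. Comput. Mach. **23**, 619–635 (1976)
3. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. arXiv:1811.05115 (2019)
4. Golitschek, M. v., Schneider, H.: Applications of shortest path algorithms to matrix scalings. Numer. Math. **44**, 111–126 (1984)
5. Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, 5th ed. Oxford: Clarendon Press 1979
6. Karp, R.M.: A characterization of the minimum cycle mean in a digraph. Discrete Math. **23**, 309–311 (1978)
7. Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. J. Comput. System Sci. **63**, 253–267 (2001)
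8. Nishida, Y.: An algorithm for linear parametric minimum cycle mean problem. arXiv:2609.29234 (2026)
9. Orlin, J.B., Rothblum, U.G.: Computing optimal scalings by parametric network algorithms. Math. Programming **32**, 1–10 (1985)
10. Radzik, T.: Newton's method for fractional combinatorial optimization. In: Proc. 33rd Annual Symposium on Foundations of Computer Science, pp. 659–669. IEEE 1992
11. Rothblum, U.G., Schneider, H.: Characterizations of optimal scalings of matrices. Math. Programming **19**, 121–136 (1980)
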